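# Scalar Feedback Makes Douglas–Rachford Splitting Superlinear and Beats Every Open-Loop Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled splitting solvers often adapt their parameters by feedback, but their guarantees do not show that feedback can outperform a well-chosen schedule. We prove such a separation for the residual-controlled Douglas–Rachford layer of Liu and Hu. Our controller observes only objective values and changes only the scalar objective drive, inside an arbitrarily narrow safeguard. On almost every solvable linear, second-order cone, semidefinite or mixed-cone program in $n$ variables, it reaches accuracy $\varepsilon$ in $O(n\log\log(1/\varepsilon))$ steps after an instance-dependent transient. On almost every solvable linear program it reaches the exact solution, and on Gaussian instances it does so at polynomial depth with high probability. In contrast, every open-loop schedule of relaxations and drives is, on almost every solvable linear program, asymptotically no faster than plain Douglas–Rachford splitting.

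## 1 Introduction

A solver layer runs a prescribed number of iterations of an optimization method inside a learning system. Its accuracy depends on a few algorithmic parameters. These can follow an open-loop schedule, fixed before the instance is seen, or be chosen by a controller that watches the trajectory.

We study this choice for Douglas–Rachford splitting (DRS) on conic linear programs (CLPs). Liu and Hu (2026) let a recurrent network select a relaxation $\alpha_k$ and an objective drive $\beta_k$ at each step. In their experiments feedback outperforms learned schedules, and most of the gain comes from $\beta_k$. Their analysis treats the controller as a summable error, so it shows that feedback is safe but not that it helps.

The known local theory suggests that there is little to gain. Near the solution of a linear program (LP), DRS spirals inward with factor $\cos\theta_1$, where $\theta_1$ is a principal angle. This factor is the same for every constant step size, and relaxation cannot improve it (Liang, Fadili, and Peyré 2017).

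Our starting point is a detail of the layer of Liu and Hu: it does not rescale the dual state when $\beta_k$ changes. The drive is therefore an *additive input* to a fixed dynamical system. We show that this one input generically reaches every slow mode, and that the objective value reveals every such mode. A controller can give the solver a small kick, record the response, and then cancel the error with a combination of delayed kicks.

Our contributions are the following.

- We give an explicit controller that makes DRS superlinearly convergent on almost every solvable mixed-cone program, and finitely convergent on almost every solvable LP (Theorem 5.3).
- We prove that it solves Gaussian LPs exactly at polynomial depth, with high probability (Theorem 5.4).
- We prove that on almost every solvable LP, a given open-loop schedule cannot improve the factor $\cos\theta_1$. Schedules tuned separately for each depth also obey an explicit lower bound (Theorem 5.5).

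## 2 Related Work

### 2.1 Local rates and superlinear splitting

For two subspaces, the rate of DRS is the cosine of the Friedrichs angle (Bauschke et al. 2014). Local linear convergence is known for LPs (Boley 2013), partly smooth problems (Liang, Fadili, and Peyré 2017), and strictly complementary semidefinite programs (Kang, Jiang, and Yang 2025). Liang et al. also allow varying step sizes, whose effect they bound as an error term.

Superlinear variants use Newton directions (Ali, Wong, and Kolter 2017), quasi-Newton directions (Themelis and Patrinos 2019), or a scaling learned online (Zhang, Gao, and Udell 2026). They read the residual vector and modify the update. To our knowledge, superlinear convergence on conic programs has not been obtained from the scalar step size alone. The closest analogue is gradient descent on a quadratic, which terminates when its steps are the inverse eigenvalues; see Fletcher (2012). Relaxation cannot imitate this on an LP, because the slow eigenvalues of DRS are not real.

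### 2.2 Control of solver trajectories

Learned parameter policies appear in Ichnowski et al. (2021), Lin, Goulart, and Furieri (2026), and Oshin, Ghosh, and Theodorou (2026). Their speedups are empirical. Open-loop schedules can provably accelerate other methods, including gradient descent (Altschuler and Parrilo 2025) and extragradient (Wu et al. 2026). A separation must therefore cover arbitrary schedules.

Our controller borrows three ideas: deadbeat control (Kalman 1960), steering by small changes of one parameter (Ott, Grebogi, and Yorke 1990), and prediction from shifts of a recorded trajectory (Willems et al. 2005; Coulson, Lygeros, and Dörfler 2019). We also use the eigenvector test of Hautus (1969). Generic nondegeneracy of conic programs is classical (Alizadeh, Haeberly, and Overton 1997). The new ingredients are generic controllability through the cost vector, a polynomial bound on the control effort, and the open-loop lower bounds.

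## 3 Preliminaries and Problem Statement

### 3.1 CLPs and the controlled DRS layer

Consider
$$\min_z\ c^\top z\quad\text{s.t.}\quad Az=b,\quad z\in\mathcal K,$$
where $A\in\mathbb R^{m\times n}$ has full row rank and $1\le m<n$. The cone $\mathcal K$ is a fixed product of half-lines, second-order cones (possibly rotated), and cones of real symmetric positive semidefinite matrices. An instance is *solvable* if it has a KKT point. "Almost every" refers to Lebesgue measure on $(A,b,c)$. Unmarked norms are Euclidean.

Let $P$ be the orthogonal projector onto $L=\ker A$, let $Q=I-P$, and let $\Pi$ be the projection onto $\mathcal K$. Put $\bar b=A^\dagger b$ and $\bar c=c/(\|c\|+\varepsilon_c)$, with $\varepsilon_c>0$ fixed. In terms of its shadow state, the layer of Liu and Hu is
$$
\begin{aligned}
v^{k+1}&=v^k+\alpha_k\,(T_{\beta_k}v^k-v^k),\\
T_\beta v&=P\,\Pi v+Q\,(v-\Pi v)+\bar b-\beta P\bar c,
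\end{aligned}\tag{1}
$$
with $\alpha_k\in(0,2)$ and $\beta_k>0$. We take $v^0=0$ unless stated otherwise. Each $T_\beta$ is firmly nonexpansive, and it has a fixed point exactly when the instance is solvable.

Write $z^k=\Pi v^k$ and $u^k=v^k-z^k$. We measure the error by
$$\mathcal E_k=\|Qz^k-\bar b\|+\|P(\bar c+u^k/\beta_{k-1})\|.$$
Up to instance-dependent constants, these two terms are the primal and dual diagnostics of the layer. Cone membership and complementarity hold automatically, so $\mathcal E_k=0$ means that the primal–dual output is exactly optimal.

The safeguarded version of the layer keeps the controls near a base pair, which we take to be $(1,\bar\beta)$. Its *envelope* for the drive is
$$|\log(\beta_k/\bar\beta)|<\delta_k:=\frac{\delta_0}{1+(k/k_0)^p}.\tag{2}$$
The constants $\bar\beta,\delta_0,k_0>0$ and $p>1$ are arbitrary and fixed throughout.

### 3.2 Problem statement

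An *open-loop schedule* is a sequence $(\alpha_k,\beta_k)$ fixed in advance. It may be tuned to the distribution of the instances, and it need not satisfy (2). A *feedback controller* may also use past observations. We ask whether feedback can achieve a rate that no schedule achieves.

Our controller will use only $n$, the envelope, and the numbers
$$y_k=c^\top(z^{k+1}-z^k).$$
Since $z^0=0$, these can be recovered from the objective-progress feature of Liu and Hu.

## 4 Methodology

### 4.1 The drive as an additive input

Set $\alpha_k=1$ and $\beta_k=\bar\beta+w_k$. Then (1) becomes
$$v^{k+1}=T_{\bar\beta}v^k+g\,w_k,\qquad g=-P\bar c,\qquad \|g\|\le1.\tag{3}$$
Suppose that $\Pi$ is smooth near a fixed point $v^\star$ of $T_{\bar\beta}$, with Jacobian $J$ there. To first order, the error $e_k=v^k-v^\star$ follows the *linear model*
$$e_{k+1}=Me_k+gw_k,\qquad y_k=c^\top J(e_{k+1}-e_k),\tag{4}$$
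where $M=PJ+Q(I-J)$.

The controller does not know $M$, $J$ or $g$. It uses only the fact that linear combinations of time shifts of a trajectory of (4) are again trajectories.

### 4.2 Probe-and-cancel controller

Let $N=20n$. Epoch $j=0,1,\dots$ consists of the steps $10Nj\le k<10N(j+1)$ and has the budget
$$\eta_j=\tfrac14\min\{1,\bar\beta\}\,\min\{1,\delta_{10N(j+1)}\}.$$
Within an epoch, label the steps $t=-4N,\dots,6N-1$. The input $w_t$ is zero except where specified below.

1. **Listen.** Let $a=\|(y_t)_{-4N\le t<-3N}\|$, $h=a^{7/8}$ and $\rho=a^{3/4}$. The epoch is *active* if $\rho\le\eta_j$. If it is inactive, or if $a=0$, skip the remaining items.
2. **Probe.** Apply $w_0=h$.
3. **Fit.** At time $4N$, let $\mathcal I$ be the set of integers in $[2N,3N)\cup[4N,5N)$. For $\xi\in\mathbb R^{\mathcal I}$ put $\hat y_t=h^{-1}\sum_{i\in\mathcal I}\xi_i\,y_{t-i}$. Choose any minimizer of
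$$\Phi(\xi)=\Big(\sum_{t=3N}^{4N-1}(\hat y_t-y_t)^2+\sum_{t=5N}^{6N-1}\hat y_t^2\Big)^{1/2}\quad\text{subject to}\quad\|\xi\|\le\rho/N .$$
4. **Cancel.** Apply $w_t=\xi_t$ for $4N\le t<5N$.

The fit seeks a trajectory that matches the latest observations and then comes to rest. It uses $y_t$ only for $t<4N$, so the controller is causal. It costs one singular value decomposition of order $2N$ and one scalar equation per epoch.

We have $h\le\rho$ and $\|\xi\|_1\le\rho$ in an active epoch. Hence
$$|w_t|\le\rho\le\eta_j,\qquad\sum_t|w_t|\le2\rho\le2\eta_j .\tag{5}$$
In particular, the envelope (2) always holds.

## 5 Theoretical Analysis

We first analyze the closed loop, then bound its depth on random LPs, and finally treat open-loop schedules. The proofs are in Appendix A.

### 5.1 Closed-loop rollouts

Define
$$\mathcal Cw=\sum_{t=0}^{N-1}w_tM^{N-1-t}g,\qquad \mathcal Oe=\big(c^\top J(M-I)M^te\big)_{0\le t<N}.$$
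We call a fixed point $v^\star$ of $T_{\bar\beta}$ *regular* if the following conditions hold.

- $\Pi$ is $C^2$ near $v^\star$, and $I-M$ is invertible.
- Some subspace $X$ contains $v^\star$ and $g$ and is invariant under $M$ and every $T_\beta$.
- There are a linear map $\mathcal R:X\to\mathbb R^N$ and a constant $\Gamma\ge N$ such that, for all $e\in X$,
$$\mathcal C\mathcal Re=M^Ne,\qquad\|\mathcal Re\|_1\le\Gamma\|e\|,\qquad\|M^Ne\|\le\Gamma\|\mathcal Oe\|.\tag{6}$$

Condition (6) says that $N$ inputs can cancel any error, and that $N$ outputs detect any error that survives.

**Proposition 5.1 (Generic regularity).** *For almost every solvable instance, $T_{\bar\beta}$ has a unique fixed point, and this point is regular. For LPs one can take $X=\mathbb R^n$.*

This does not follow from the controllability of a generic linear system. Here the input vector and the matrix $M$ are both determined by the solution.

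Let $\Delta_j$ be the distance from the state to $v^\star$ at the start of epoch $j$. For LPs, let $\mu=\min_i|v_i^\star|$.

**Proposition 5.2 (One epoch).** *Let $v^\star$ be regular, and let epoch $j$ be active and start in $X$.*

1. *If $\Delta_j$ is small enough, then $\Delta_{j+1}\le C\Delta_j^{3/2}$. The threshold and $C$ do not depend on $j$.*
2. *For an LP, if $\Delta_j+2\eta_j<\mu$ and $\eta_j\le(6\Gamma^2)^{-6}$, then $\Delta_{j+1}=0$.*

**Theorem 5.3 (Superlinear and finite convergence).** *Under the probe-and-cancel controller, the following statements hold.*

1. *On every solvable instance, $v^k$ converges to a fixed point of $T_{\bar\beta}$ and $\mathcal E_k\to0$.*
2. *On almost every solvable instance there is a $k_1$ such that*
$$\mathcal E_k\le\exp\!\Big(-(3/2)^{(k-k_1)/(200n)}\Big)\qquad\text{for all }k\ge k_1 .$$
3. *On almost every solvable LP, and from every initial state, $\mathcal E_k=0$ for all large $k$.*

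Thus accuracy $\varepsilon$ takes $k_1+O(n\log\log(1/\varepsilon))$ steps, with an absolute constant in the second term.

### 5.2 Exact solutions at polynomial depth

One might expect $\Gamma$ to be exponential in $n$, since Krylov matrices are often badly conditioned. The next result shows that it is typically polynomial.

We use a planted Gaussian model, of the kind studied for restarted PDHG by Xiong (2025). The entries of $A$ and $\lambda^\star\in\mathbb R^m$ are standard normal. The first $m$ entries of $z^\star$ and the last $n-m$ entries of $s^\star$ are absolute values of standard normals, and their other entries are zero. All these variables are independent. Set $b=Az^\star$ and $c=A^\top\lambda^\star+s^\star$.

**Theorem 5.4 (Gaussian LPs).** *There is a constant $C$, depending only on $\bar\beta,\delta_0,k_0,p,\varepsilon_c$, with the following property. For every $\gamma\in(0,1)$, with probability at least $1-\gamma$, condition (6) holds with $\Gamma\le(n/\gamma)^C$, and the controller gives $\mathcal E_k=0$ for all $k\ge(n/\gamma)^C$.*

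### 5.3 Open-loop rollouts

Almost every solvable LP has a unique optimal basis. Let $\theta_1\in(0,\pi/2)$ be the smallest principal angle between $\ker A$ and the coordinate subspace of that basis.

**Theorem 5.5 (Lower bounds for all schedules).** *Let $\mathcal K=\mathbb R^n_+$.*

1. *For every open-loop schedule, almost every solvable instance satisfies*
$$\limsup_{k\to\infty}\mathcal E_k^{1/k}\ge\cos\theta_1.\tag{7}$$
*Plain DRS, with $\alpha_k=1$ and constant $\beta_k$, attains equality.*
2. *Choose a separate schedule for each depth $K$, and let $\mathcal E_K$ be its terminal error. Then almost every solvable instance satisfies $\mathcal E_K\ge2^{-5(n+1)K^2}$ for all large $K$.*
3. *Almost every solvable instance has the following property. For every schedule with all $\alpha_k\ne1$, even one chosen with knowledge of the instance, (7) holds for almost every initial state.*

Now take any distribution of solvable LPs that has a density. By Theorem 5.3, the probability that the feedback layer is exact tends to one as the depth grows. By Theorem 5.5, the best asymptotic factor of a schedule is that of plain DRS. The separation holds even though the schedules are unrestricted and the controller is confined to (2).

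## 6 Conclusion and Limitation

Feedback on one scalar changes the order of convergence of DRS. On LPs, no open-loop schedule changes even its asymptotic linear factor.

The results assume exact arithmetic and concern depths that grow with the dimension. They do not explain the gains that Liu and Hu observe at depths up to 20, and we report no experiments. The constants and the polynomial in Theorem 5.4 are not optimized. The lower bounds are proved only for LPs, and their first two parts require the schedule to be chosen before $A$ is drawn. We leave open the corresponding lower bound for curved cones.

## Appendix A. Proofs and Auxiliary Results

The map $(A,b,c)\mapsto(L,\bar b,\bar c)$ is a submersion for $c\neq0$, so null sets pull back to null sets. We may therefore argue with $L$ uniformly distributed on the Grassmannian and with Lebesgue measure on $(\bar b,\bar c)\in L^\perp\times\mathbb R^n$.

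### A.1 Generic regularity

We use the standard formulas for the derivative of $\Pi$ (Pang, Sun, and Sun 2003). The *spectral values* of a block of $v$ are its entry for a half-line, its eigenvalues for a matrix block, and $v_0\pm\|\bar v\|$ for a second-order block $(v_0,\bar v)$. If none is zero, then $\Pi$ is analytic near $v$, and $J=D\Pi(v)$ is symmetric with spectrum in $[0,1]$.

The eigenvalues of $J$ in $(0,1)$ are the numbers $\sigma/(\sigma-\sigma')$, where $\sigma>0>\sigma'$ are spectral values of one block. Such a pair contributes a line of eigenvectors in a matrix block. In a second-order block it contributes the subspace $H=\{(0,x):x\perp\bar v\}$.

Call $v$ *generic* if no spectral value vanishes and these numbers are pairwise distinct and different from $1/2$. Generic points form an open set of full measure.

Given a generic $v$ and a subspace $L$, let $Y$ be the sum of the spaces $H\cap L$ and $H\cap L^\perp$ over all the subspaces $H$ above. Put $X=Y^\perp$. Both $Y$ and $X$ are invariant under $P$ and $J$. A subscript $\mathbb C$ denotes complexification, and $\top$ never includes conjugation.

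**Lemma A.1 (No hidden mode).** *Let $v$ be generic with $u=v-\Pi v\ne0$. For almost every $L$, every eigenvector $x\in X_{\mathbb C}$ of $M$ with eigenvalue $\lambda\notin\{0,1\}$ satisfies $u^\top Px\ne0$.*

*Proof.* Put $R=2J-I$ and $\nu=2\lambda-1\ne\pm1$. Since $2M-I=(P-Q)R$, we have $Rx=\nu(Px-Qx)$. The matrix $R$ is invertible, so $\nu\neq0$. It follows that
$$(\nu I+R)x=2\nu Px,\qquad(\nu I-R)x=2\nu Qx.\tag{8}$$

Suppose first that $Px=0$ or $Qx=0$. Then $x$ is an eigenvector of $J$ with eigenvalue in $(0,1)$, and it lies in $L_{\mathbb C}$ or $L^\perp_{\mathbb C}$. For the finitely many eigenlines of matrix blocks, this happens only for a null set of $L$. For a second-order block it gives $x\in Y_{\mathbb C}\cap X_{\mathbb C}=\{0\}$, which is impossible.

Now suppose that $Px\neq0$, $Qx\ne0$ and $u^\top Px=0$. Since $\Pi(\Pi v+tu)=\Pi v$ for $t\ge0$, we have $Ju=0$. The first equation in (8) then gives $(\nu-1)u^\top x=0$. Also $(Px)^\top Qx=0$. Therefore
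$$u^\top x=0,\qquad x^\top(\nu^2I-R^2)x=0 .$$
In the space $\mathbb C\times\mathbb P^{n-1}$ of pairs $(\nu,[x])$, the first equation defines an irreducible variety of dimension $n-1$. The second does not hold identically on it, as one sees by taking $x$ real and $\nu$ large. So the possible pairs form a set of dimension at most $n-2$.

Fix such a pair. By (8), $L_{\mathbb C}$ contains the nonzero vector $(\nu I+R)x$ and lies in the hyperplane annihilated by the nonzero vector $(\nu I-R)x$. The complex $(n-m)$-dimensional subspaces with these two properties form a Grassmannian of dimension $(n-m-1)(m-1)$.

Altogether, the exceptional subspaces lie in a constructible set of dimension at most
$$(n-2)+(n-m-1)(m-1)=m(n-m)-1 .$$
This set lies in a proper subvariety of the complex Grassmannian. The real points of that subvariety form a null set. ∎

**Proof of Proposition 5.1.** All exceptional sets in this proof are semialgebraic, so Fubini's theorem applies to them.

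*Step 1: from points to instances.* Fixed points are the solutions of
$$\Psi_L(v):=Q\,\Pi v+P(v-\Pi v)=\bar b-\bar\beta P\bar c .\tag{9}$$
For almost every $L$, the points $v$ that are not generic, or that have $u\ne0$ and violate the conclusion of Lemma A.1, form a null set. Its image under the Lipschitz map $\Psi_L$ is null. On generic points $D\Psi_L=I-M$, and the critical values form a null set by Sard's theorem.

The right side of (9) is a linear isomorphism of $(\bar b,P\bar c)\in L^\perp\times L$ onto $\mathbb R^n$. Equation (9) also gives
$$Qz^\star=\bar b,\qquad Pu^\star=\bar\beta g,$$
where $z^\star=\Pi v^\star$ and $u^\star=v^\star-z^\star$. In particular $u^\star\ne0$ when $P\bar c\ne0$.

Hence, for almost every instance, every fixed point is generic, has $I-M$ invertible, and satisfies
$$g^\top x\ne0\quad\text{for every eigenvector }x\in X_{\mathbb C}\text{ of }M\text{ with }\lambda\ne0.\tag{10}$$
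Such a fixed point is isolated. The fixed-point set is convex, so the fixed point is unique.

*Step 2: invariance.* The projection onto a second-order cone multiplies the vector part by a scalar. Hence $\Pi X\subseteq X$. We have $v^\star\in X$ by the definition of $H$, so $z^\star,u^\star,\bar b,g\in X$. Thus $X$ is invariant under every $T_\beta$. For LPs, $Y=\{0\}$.

*Step 3: cancellation.* Since $N\ge n$, the range of $\mathcal C$ is $M$-invariant. Its orthogonal complement $U$ in $X$ is therefore $M^\top$-invariant. Note that
$$M^\top=(P-Q)M(P-Q),\qquad(P-Q)g=g .$$
So an eigenvector $x'\in U_{\mathbb C}$ of $M^\top$ gives an eigenvector $x=(P-Q)x'$ of $M$ with $g^\top x=0$. By (10), its eigenvalue is zero. Hence $M^\top$ is nilpotent on $U$, which means that $M^NX\subseteq\operatorname{ran}\mathcal C$. This provides $\mathcal R$.

*Step 4: detection.* By (10), each nonzero eigenvalue $\lambda$ of $M|_X$ has only one eigenvector $x$, up to scaling. Equation (8) gives $Jx=\lambda Px+(1-\lambda)Qx$, so
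$$\bar c^\top Jx=-\lambda\,g^\top x+(1-\lambda)(Q\bar c)^\top x .$$
The fixed point, $M$ and $X$ do not depend on $Q\bar c$. The right side is thus an affine function of $Q\bar c$ that is nonzero at the origin. For almost every $Q\bar c$ we get $c^\top J(M-I)x\ne0$ for all these eigenvectors.

The subspace $X\cap\ker\mathcal O$ is $M$-invariant, and $M$ now has no nonzero eigenvalue on it. So $M^N$ vanishes there, and (6) holds for large enough $\Gamma$. ∎

### A.2 Closed-loop convergence

**Proof of Proposition 5.2.** Write $\Delta=\Delta_j$ and use the time labels of the epoch. By (3), $\|e_{t+1}\|\le\|e_t\|+|w_t|$. Taylor's theorem then gives the following comparison.

> (L) On any part of an epoch that starts with error $e$ and receives inputs $w$, the true errors and outputs differ from those of the linear model by $O((\|e\|+\|w\|_1)^2)$.

In part 2, the true trajectory keeps the sign pattern of $v^\star$, by (5). The differences in (L) are then zero.

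*Step 1: listening.* Put $e^\circ=e_{-3N}$. Nonexpansiveness, (6) and (L) give
$$a\le2\sqrt N\,\|c\|\,\Delta,\qquad\|e^\circ\|\le\Gamma a+O(\Delta^2).\tag{11}$$

In part 1, if $a\le\Delta^2$, then $\Delta_{j+1}\le\|e^\circ\|+2a^{3/4}=O(\Delta^{3/2})$ and we are done. So assume $a>\Delta^2$, which gives $\|e^\circ\|=O(a)$.

In part 2, $\|e^\circ\|\le\Gamma a$, and we are done if $a=0$. Otherwise $0<a^{1/8}\le1/(6\Gamma^2)$.

In both parts we may now assume
$$2\Gamma\|e^\circ\|\le h,\qquad6\Gamma h\le\rho/N.\tag{12}$$

*Step 2: synthetic trajectories.* Let $(\tilde e_t,\tilde y_t)$ follow the linear model from $e^\circ$ at time $-3N$, with the probe as its only input. Thus
$$\tilde e_t=M^{t+3N}e^\circ+hM^{t-1}g,$$
where the second term is present only for $t\ge1$. We have $\|\tilde e_t\|\le3h/2$.

For $3N\le t\le6N$, define
$$\hat e_t=h^{-1}\sum_{i\in\mathcal I}\xi_i\,\tilde e_{t-i}.$$
This is a trajectory of the linear model. Its input is $\xi_t$ on $[4N,5N)$ and zero elsewhere in $[3N,6N)$.

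Let $\tilde\Phi$ be $\Phi$ with $\tilde y$ in place of $y$. By (L), $y_t-\tilde y_t=O(h^2)$ for $-3N\le t<4N$. Hence $|\Phi-\tilde\Phi|=O(h\rho+h^2)=O(\rho^2)$ on the feasible ball.

*Step 3: an exact fit exists.* Split $\xi=(\xi',\xi'')$ according to the two intervals of $\mathcal I$. Then
$$\hat e_{3N}=\mathcal C\xi'+M^ND\xi,\qquad D\xi:=h^{-1}\sum_{i\in\mathcal I}\xi_iM^{5N-i}e^\circ .$$
By (12), $\|\mathcal RD\xi\|_1\le\frac12\|\xi\|_1$. So the equations
$$\xi'=\mathcal R(\tilde e_{2N}-D\xi),\qquad\xi''=-\mathcal R\tilde e_{4N}$$
have a solution, and it satisfies $\|\xi\|_1\le6\Gamma h\le\rho/N$. For this solution,
$$\hat e_{3N}=M^N\tilde e_{2N}=\tilde e_{3N},\qquad\hat e_{5N}=M^N\tilde e_{4N}+\mathcal C\xi''=0 .$$
It is therefore feasible and has $\tilde\Phi=0$.

*Step 4: the chosen fit cancels the error.* By Steps 2 and 3, the controller's choice has $\tilde\Phi(\xi)=O(\rho^2)$. Apply the last inequality of (6) to $\hat e-\tilde e$ on $[3N,4N)$ and to $\hat e$ on $[5N,6N)$. Both trajectories have zero input there, so
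$$\|\hat e_{4N}-\tilde e_{4N}\|=O(\rho^2),\qquad\|\hat e_{6N}\|=O(\rho^2).$$
By (L), $e_{4N}=\tilde e_{4N}+O(h^2)$. From time $4N$ on, $e$ and $\hat e$ receive the same inputs. Another use of (L) gives
$$\Delta_{j+1}=\|e_{6N}\|=O(\rho^2)=O(a^{3/2})=O(\Delta^{3/2}).$$
In part 2, every error term in Steps 2 and 4 is zero, so $\Delta_{j+1}=0$. ∎

**Proof of Theorem 5.3.** By (5), the inputs are summable. Iterates of a firmly nonexpansive map on $\mathbb R^n$ with summable errors converge to a fixed point whenever one exists (Eckstein and Bertsekas 1992). By (9),
$$\mathcal E_k=O(\|v^k-v^\star\|+|w_{k-1}|),$$
where $v^\star$ is the limit. This proves part 1.

For almost every instance $v^\star$ is regular, and the iterates lie in $X$. The matrix $M$ is firmly nonexpansive and $I-M$ is invertible, so $\|M\|<1$. Every late inactive epoch therefore contracts $\Delta_j$ by a fixed factor below one. Every late active epoch does so as well, by Proposition 5.2.

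Thus $\Delta_j$ decays geometrically, and by (11) so does $a$. The budgets decay only polynomially, so all late epochs are active. Proposition 5.2(2) now gives part 3. After termination we have $a=0$, so no further input is applied.

Proposition 5.2(1) gives $C^2\Delta_{j+1}\le(C^2\Delta_j)^{3/2}$ for large $j$. During epoch $j$ we have $\mathcal E_k=O(\Delta_j^{3/4})$, by (5) and (11). An epoch has $200n$ steps, so part 2 follows. ∎

### A.3 Geometry of linear programs

Let $S$ be a set of $m$ coordinates, let $J$ project onto $\mathbb R^S$, and put $r=\min\{m,n-m\}$. For almost every $L$, the principal angles between $L$ and $\mathbb R^S$ satisfy $0<\theta_1<\dots<\theta_r<\pi/2$. There are orthonormal vectors $f_j\in\mathbb R^S$ and $f_j'\in\mathbb R^{S^c}$ such that
$$p_j=\cos\theta_j\,f_j+\sin\theta_j\,f'_j\in L,\qquad q_j=-\sin\theta_j\,f_j+\cos\theta_j\,f'_j\in L^\perp .$$
On the orthogonal complement of these $r$ planes, $P=I-J$.

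We have $Mf_j=\cos\theta_j\,p_j$ and $Mf'_j=\cos\theta_j\,q_j$. So $M$ acts on plane $j$ as multiplication by $\cos\theta_j\,e^{i\theta_j}$, and it vanishes on the complement. In particular, $M$ is normal and $\|M\|=\cos\theta_1$.

For uniform $L$, the two frames can be taken uniformly distributed and independent of the angles. The unordered angles have density proportional to
$$\prod_{i<j}|\cos^2\theta_i-\cos^2\theta_j|\ \prod_j\cos^{n-2r}\theta_j\tag{13}$$
on $[0,\pi/2]^r$ (James 1954).

At a regular fixed point of an LP, invertibility of $I-M=QJ+P(I-J)$ forces the support of $z^\star$ to have size $m$. So this description applies, with $S$ the optimal basis. Changing $\beta$ only rescales the negative coordinates of the fixed point.

**Lemma A.2 (Error bound).** *Let $v^\star$ be a fixed point of $T_\beta$ with positive support $S$ and $\mu=\min_i|v_i^\star|>0$. Then, for all $v$,*
$$\|v-T_\beta v\|\ge\sin^2\theta_1\,\min\{\mu,\|v-v^\star\|\}.$$

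*Proof.* Let $e$ be the unit vector in the direction of $v-v^\star$, and let $t=\min\{\mu,\|v-v^\star\|\}$. The map $G=I-T_\beta$ is monotone, and it is affine within distance $\mu$ of $v^\star$. Hence
$$\langle Gv,e\rangle\ge\langle G(v^\star+te),e\rangle=t\langle(I-M)e,e\rangle\ge t\sin^2\theta_1 .\qquad∎$$

### A.4 Gaussian linear programs

For each $j$, define
$$\chi_j(\theta)=\cos^{n-2r}\theta\,\prod_{i\ne j}(\cos^2\theta-\cos^2\theta_i),\qquad\ell_j=\chi_j/\chi_j(\theta_j).$$
These are trigonometric polynomials of degree $n-2$. The next lemma turns them into input sequences of moderate size.

**Lemma A.3 (Bounded interpolation).** *Suppose that $\|\ell_j\|_\infty$, $1/\sin\theta_j$ and $1/\cos\theta_j$ are at most $\Lambda$ for all $j$. For each nonzero eigenvalue $\lambda$ of $M$ there is a polynomial $W_\lambda$ of degree less than $N$ that equals $\lambda^N$ at $\lambda$, vanishes at all other eigenvalues, and has coefficient vector of norm at most $\Lambda^4$.*

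*Proof.* Write $\lambda=(1+\omega_0)/2$ with $\omega_0=e^{\pm2i\theta_j}$. With the same sign, the function
$$\tfrac12\,\ell_j(\theta)^2\,\big(1\pm\sin2\theta/\sin2\theta_j\big)$$
is a Laurent polynomial of degree at most $n-1$ in $\omega=e^{2i\theta}$. It equals $1$ at $\omega_0$ and $0$ at the other points $e^{\pm2i\theta_i}$.

Multiply it by $(\omega/\omega_0)^n$ to obtain a polynomial $F$ of degree at most $2n$, with $|F|\le\Lambda^4$ on the unit circle. By the maximum principle, $|F(\omega)|\le\Lambda^4|\omega|^{2n}$ for $|\omega|\ge1$. Set
$$W_\lambda(\zeta)=\lambda^{N-1}\,\zeta\,F(2\zeta-1)\Big(\frac{1+\zeta}{1+\lambda}\Big)^{16n}.$$
This polynomial has the required values, and its degree is at most $18n+1<N$.

Since $|1+\lambda|^2=1+3\cos^2\theta_j\ge4|\lambda|^2$, we have $|\lambda|^{N-1}\le|(1+\lambda)/2|^{16n}$. For $\zeta=e^{i\varphi}$ and $t=\sin^2(\varphi/2)$, we have $|2\zeta-1|^2=1+8t$ and $|(1+\zeta)/2|^2=1-t$. Therefore
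$$|W_\lambda(\zeta)|\le\Lambda^4\big[(1+8t)(1-t)^8\big]^n\le\Lambda^4 .$$
Parseval's identity gives the bound on the coefficients. ∎

**Proof of Theorem 5.4.** Here "polynomial" means at most $(n/\gamma)^{O(1)}$. The fixed point is $v^\star=z^\star-\bar\beta s^\star/(\|c\|+\varepsilon_c)$, with $S=\{1,\dots,m\}$, and $L$ is uniformly distributed.

*Step 1: a good event.* We claim that, with probability at least $1-\gamma$, a polynomial $\Lambda$ bounds all of
$$\|\ell_j\|_\infty,\quad\frac1{\sin\theta_j},\quad\frac1{\cos\theta_j},\quad\|c\|,\quad\|v^\star\|,\quad\frac1\mu,\quad\frac1{|g^\top p_j|},\quad\frac1{|c^\top f_j|}.$$

For the first three, label the angles in random order. Let $m_j$ be the mean of $|\chi_j|$ on $[0,\pi/2]$, which is also its mean over a period. Bounding each Fourier coefficient by $m_j$ gives $\|\chi_j\|_\infty\le2nm_j$.

By (13), given the other angles, $\theta_j$ has density $|\chi_j|/m_j\le2n$ relative to the uniform law. So it is within $t$ of an endpoint with probability $O(nt)$. Also $|\chi_j(\theta_j)|\le tm_j$ has probability at most $t$, and otherwise $\|\ell_j\|_\infty\le2n/t$.

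The bounds on $\|c\|$, $\|v^\star\|$ and $1/\mu$ follow from Markov's inequality and the bounded Gaussian density. Next,
$$|g^\top p_j|=\frac{\sin\theta_j\,|\langle s^\star,f_j'\rangle|}{\|c\|+\varepsilon_c},$$
where $f'_j$ is a uniform unit vector of $\mathbb R^{S^c}$, independent of $s^\star$. The inner product is below $t\|s^\star\|$ in absolute value with probability $O(t\sqrt n)$.

Finally, given $A$, the variable $c^\top f_j=\langle\lambda^\star,Af_j\rangle$ is Gaussian with standard deviation at least $\sigma_{\min}(A_S)$. This singular value is at least $m^{-1/2}$ times the smallest distance from a column of $A_S$ to the span of the others. Each such distance is the absolute value of a standard normal. A union bound proves the claim.

*Step 2: $\Gamma$ is polynomial.* Let $x_\lambda$ be unit eigenvectors of $M$ for the nonzero eigenvalues. Since $M$ is normal, $W_\lambda(M)=\lambda^Nx_\lambda x_\lambda^*$. If $x_\lambda$ belongs to plane $j$, then
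$$|x_\lambda^*g|=\frac{|g^\top p_j|}{\sqrt2},\qquad|c^\top J(M-I)x_\lambda|=\frac{\sin\theta_j\,|c^\top f_j|}{\sqrt2}.$$
Taking real parts in
$$M^Ne=\sum_\lambda\frac{x_\lambda^*e}{x_\lambda^*g}\,W_\lambda(M)g$$
defines $\mathcal R$, with $\|\mathcal Re\|_1\le n\sqrt{2N}\,\Lambda^5\|e\|$.

By Cauchy–Schwarz, $|c^\top J(M-I)W_\lambda(M)e|\le\Lambda^4\|\mathcal Oe\|$. Hence $|\lambda^Nx_\lambda^*e|\le\sqrt2\,\Lambda^6\|\mathcal Oe\|$, and so $\|M^Ne\|\le\sqrt{2n}\,\Lambda^6\|\mathcal Oe\|$. Thus (6) holds with a polynomial $\Gamma$.

*Step 3: the depth is polynomial.* All errors are at most $R_0=\|v^\star\|+2\sum_j\eta_j$. Firm nonexpansiveness and Lemma A.2 give
$$\|e_{k+1}\|\le(1-\kappa)\|e_k\|+|w_k|,\qquad\kappa=\tfrac12\big(\mu\sin^2\theta_1/R_0\big)^2,$$
and $1/\kappa$ is polynomial. By (5),
$$\Delta_i\le(1-\kappa)^jR_0+2\eta_j/\kappa\qquad\text{for }i\ge2j .$$
The budget $\eta_j$ has order $(N(j+1))^{-p}$. So both conditions of Proposition 5.2(2) hold from some polynomial index $j_0$ on, and the first active epoch from then on ends at $v^\star$.

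Until that epoch no input is applied. By (11), $a\le2\sqrt N\|c\|R_0(1-\kappa)^{j-j_0}$ in epoch $j$. This falls below $\eta_j^{4/3}$ after polynomially many epochs. ∎

### A.5 Open-loop lower bounds

We discard the null set of LPs for which Proposition 5.1 or the description in Section A.3 fails. This set does not depend on the schedule. On the remaining instances $P\bar c\neq0$.

The *itinerary* of a rollout is the sequence of sets $S_k=\{i:v_i^k>0\}$. Apply Lemma A.2 with $\beta=1$ to the point $z^k+u^k/\beta_{k-1}$, whose fixed-point residual is at most $\mathcal E_k$. It gives an instance-dependent $\varepsilon_0>0$ such that
$$\mathcal E_k<\varepsilon_0\quad\Longrightarrow\quad S_k\text{ is the optimal basis}.\tag{14}$$

Given any itinerary, with coordinate projectors $J_k$, define the *formal rollout*
$$v^{k+1}=v^k+\alpha_kd^k,\qquad d^k=\bar b-\beta_kP\bar c-QJ_kv^k-P(I-J_k)v^k .$$
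Define its error $\mathcal E_k$ using $z^k=J_kv^k$ and $u^k=(I-J_k)v^k$. It agrees with every true rollout that has this itinerary. The two residual vectors in its error are linear in $(v^0,\bar b,\bar c)$.

**Lemma A.4 (The slow mode is excited).** *Fix a schedule and an itinerary with $S_K=S$, where $K\ge1$ and $|S|=m$. For the formal rollout with $(v^0,\bar b,\bar c)=(0,q_1,0)$, put*
$$\psi=\langle q_1,d^K\rangle=\langle q_1,\bar b-Qz^K\rangle.$$
*With the frames and the other angles fixed, $\psi$ is a trigonometric polynomial in $\theta_1$ of degree at most $2K$, and $\psi(0)=1$.*

*Proof.* The entries of $P$ and $Q$ have degree at most two in $\theta_1$, and those of $q_1$ have degree at most one. So $v^K$ has degree at most $2K-1$. Finally, $\psi=1+\sin\theta_1\langle f_1,v^K\rangle$. ∎

**Lemma A.5 (The slow mode persists).** *Suppose that a schedule gives $\mathcal E_k\to0$ on some true rollout with $P\bar c\ne0$. Consider a formal rollout of this schedule with $\bar c=0$ and $S_k=S$ for $k\ge K$. If $d^K$ has a nonzero component in the first principal plane, then the formal error satisfies (7).*

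*Proof.* For $k\ge K$ we have
$$d^{k+1}=\big(I-\alpha_k(I-M)\big)d^k,\qquad\mathcal E_k=\|Qd^k\|+\|Pd^k\|/\beta_{k-1}.$$
Put $\zeta_k=\langle p_1,d^k\rangle+i\langle q_1,d^k\rangle$. Then
$$\zeta_{k+1}/\zeta_k=1-\alpha_k+\alpha_k\cos\theta_1e^{i\theta_1}.$$
The squared modulus of this ratio is $1-\alpha_k(2-\alpha_k)\sin^2\theta_1$, which lies in $[\cos^2\theta_1,1]$. Hence $|\zeta_k|\ge|\zeta_K|\cos^{k-K}\theta_1$. This proves (7) if $(\beta_k)$ is bounded.

Suppose that (7) fails. We show that $(\beta_k)$ is then bounded, which is a contradiction. Since $|\operatorname{Im}\zeta_k|\le\mathcal E_k$, the numbers $|\sin\arg\zeta_k|$ decay geometrically. Moreover,
$$\alpha_k\sin\theta_1\cos\theta_1\le|\sin\arg(\zeta_{k+1}/\zeta_k)|\le|\sin\arg\zeta_{k+1}|+|\sin\arg\zeta_k| .$$
So $\sum_k\alpha_k<\infty$.

Now consider the true rollout in the hypothesis. Its dual residual tends to zero, so $\beta_k\|P\bar c\|\le2\|v^{k+1}\|$ for large $k$. Comparing one step with the step from the origin gives
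$$\|v^{k+1}\|\le\|v^k\|+\alpha_k\big(\|\bar b\|+\beta_k\|P\bar c\|\big).$$
Thus $(1-2\alpha_k)\|v^{k+1}\|\le\|v^k\|+\alpha_k\|\bar b\|$ for large $k$. It follows that $(v^k)$ is bounded, and hence so is $(\beta_k)$. ∎

**Proof of Theorem 5.5.**

*Part 1.* Suppose that (7) fails on a set of positive measure. By (14), each of these rollouts has an eventually constant itinerary. There are only countably many such itineraries, so one of them occurs with positive measure. Say it has $S_k=S$ for $k\ge K$.

By Lemma A.4, $\psi\ne0$ for almost every $L$. By Fubini's theorem, we can fix such an $L$ for which the failing pairs $(\bar b,\bar c)$ with this itinerary have positive measure. These pairs span $L^\perp\times\mathbb R^n$, so $(q_1,0)$ is a finite linear combination of them. By linearity, the formal rollout with data $(q_1,0)$ also violates (7). This contradicts Lemma A.5.

Plain DRS converges and eventually satisfies $e_{k+1}=Me_k$. Since $\|M\|=\cos\theta_1$, it attains equality.

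*Part 2.* Fix $K$ and put $\tau=2^{-(n+1)K}$. Consider one itinerary with $|S_K|=m$. By Lemma A.4,
$$|\psi(\theta)|=\prod_l\frac{|e^{i\theta}-\omega_l|}{|1-\omega_l|}$$
for at most $4K$ complex numbers $\omega_l$. If $|e^{i\theta}-\omega_l|\ge\tau$, then the corresponding factor is at least $\tau/3$. The density (13) is bounded, so $|\psi|\ge(\tau/3)^{4K}$ outside a set of subspaces $L$ of measure $O(K\tau)$.

For the remaining $L$, the formal quantity $\langle q_1,\bar b-Qz^K\rangle$ is linear in $(\bar b,\bar c)$, with slope $\psi$ in the direction $(q_1,0)$. Within a fixed ball, its absolute value is below $\tau|\psi|$ only on a set of measure $O(\tau)$.

There are at most $2^{n(K+1)}$ itineraries. So the total exceptional measure at depth $K$ is $O(K2^{-K})$, with a constant that depends on $n$ and on the ball. By the Borel–Cantelli lemma, almost every instance is exceptional for only finitely many $K$. For all other $K$, (14) gives
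$$\mathcal E_K\ge\min\{\varepsilon_0,\ \tau(\tau/3)^{4K}\}.$$
This is at least $2^{-5(n+1)K^2}$ when $K$ is large.

*Part 3.* Suppose that (7) fails for a set of initial states of positive measure. As in part 1, a subset of positive measure shares one itinerary, with $S_k=S$ for $k\ge K$. Differences of these states span $\mathbb R^n$. So every formal rollout with this itinerary and $\bar b=\bar c=0$ violates (7).

Each step of such a rollout multiplies the state by
$$(1-\alpha_k/2)I+(\alpha_k/2)(P-Q)(2J_k-I).$$
The matrix $(P-Q)(2J_k-I)$ is orthogonal and $\alpha_k\ne1$, so each step is invertible. We can therefore choose $v^0$ so that $d^K=-(I-M)v^K=q_1$. This contradicts Lemma A.5. ∎
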